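\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\col}{col}

\title{A Short Convergence Proof for Resilient Nash Equilibrium Seeking in the Partial Information Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Distributed Nash equilibrium (NE) seeking with partial information depends on agents relaying estimates of one another's actions, and an adversarial agent may relay anything. Gadjov and Pavel showed that gradient play still reaches the exact NE if agents observe some actions directly and discard extreme messages about the rest. Their proof converts this filter into a switched linear system and builds a time-varying Lyapunov function from an infinite series of matrix products. In this paper, we give a short, self-contained proof that needs neither construction. We order the agents once and give each a scalar weight less than one. The key fact is that one filtering step replaces each weight in the error bound by its square. Convergence then follows by adding two scalar inequalities. The proof covers every step size allowed by the original theorem, as well as larger ones, and gives an explicit linear rate.
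\end{abstract}

\section{Introduction}

In many networked games, an agent's cost depends on actions that it cannot see. Algorithms for this \emph{partial-decision information} setting let each agent keep an estimate of the whole action profile, average it with those of its neighbours, and take a gradient step in its own action, e.g., \cite{BG}. A single agent that reports false estimates can steer such an average wherever it likes.

Gadjov and Pavel \cite{GP} addressed this weakness by combining a trimming filter with an \emph{observation graph}, along which actions are measured and cannot be falsified. Their main result, \cite[Thm.~1]{GP}, states that in a strongly monotone game over a sufficiently redundant network, all estimates converge to the NE whatever the adversaries transmit. The proof has four stages. The filter is first rewritten as an average of truthful messages with time-varying weights. The resulting graphs are shown to be rooted. Products of the weight matrices are then bounded and summed, to solve a time-varying Lyapunov equation. Finally, a quadratic Lyapunov function is expanded along the iterates. We know of no other approach to this theorem, and our aim is to give an elementary one.

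In the consensus literature, the filter is known as W-MSR \cite{LZKS}. The analysis closest to ours is by Usevitch and Panagou \cite{UP}, who show that followers converge to an eventually constant reference. They use two facts: retained messages lie in the range of the honest values, and at least one retained message comes from a better informed agent. We use the same two facts, but in \cite{UP} the improvement is propagated through the network over many iterations, during which the reference is fixed. In a game the references are the actions, which move at every iteration in response to the estimation errors. The idea of arranging a robust graph in levels, starting from the nodes with direct measurements, appears in the resilient observers of Mitra and Sundaram \cite{MS}. There the agents have to identify neighbours in earlier levels, whereas our ordering is used only in the analysis.

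In the optimization literature, Sundaram and Gharesifard \cite{SG} analyze the filter through equivalent stochastic matrices, and \cite{GP} follows this route. We borrow instead from dynamic programming, where transient Markov chains are classically shown to contract in a weighted maximum norm. Our weights, of the form one minus a power indexed by the level, are modelled on those of Tseng \cite{Tseng}.

In the game theory literature, it is standard to split the error into a distance to the NE and a disagreement term. Bianchi and Grammatico \cite{BG} obtain a one-step contraction in this way for doubly stochastic weights, a property that trimming does not preserve. More recent work with malicious players bounds regret in online multi-cluster games \cite{LWCH}, or isolates attackers using probabilistic trust information \cite{Trust}. These results concern other algorithms and models.

\textit{Contributions. } We prove \cite[Thm.~1]{GP} in full, from first principles. The main step is Lemma~\ref{lemma:square}, which shows that the nonlinear filter shrinks the estimation error at \emph{every} iteration in one \emph{fixed} weighted maximum norm. Together with a greedy ordering of the agents, it replaces the first three stages above (Lemmas 2--6 and the Appendix of \cite{GP}). Since the estimate involves a single iteration, the motion of the actions is handled by the triangle inequality, and the fourth stage reduces to two scalar inequalities. The argument also yields the rate $1-\alpha\mu/4$ and a larger, explicit range of step sizes.

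Section~\ref{sec:formulation} recalls the game, and Section~\ref{sec:graphs} states the graph conditions and constructs the ordering. Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and Terminology}

We write $\norm{\cdot}$ for the Euclidean norm, $\col(\cdot)$ for the vector obtained by stacking its arguments, $\mathbf{1}$ for the all-ones vector, and $M\succ 0$ if $M$ is positive definite. In a directed graph $\mathcal{G}$, node $i$ has in-neighbours $\mathcal{N}^{in}_{i}(\mathcal{G})$ and out-neighbours $\mathcal{N}^{out}_{i}(\mathcal{G})$. We keep the notation of \cite{GP}, and cite its results by their numbers in the arXiv version.

\section{Problem Formulation} \label{sec:formulation}

The agents are $\mathcal{N}=\set{1,\dots,N}$, with $N\geq 2$. Agent $i$ chooses an action $x_{i}\in\reals^{n_{i}}$, with components $x_{iq}$, to minimize its cost $J_{i}(x_{i},x_{-i})$. The action profile is $x=\col(x_{i})_{i\in\mathcal{N}}\in\reals^{n}$. A profile $x^{*}$ is a NE if each $x_{i}^{*}$ minimizes $J_{i}(\cdot,x^{*}_{-i})$. Let $F_{i}\defeq\partial J_{i}/\partial x_{i}$, and let $F\defeq\col(F_{i})_{i\in\mathcal{N}}$ be the pseudo-gradient.

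\begin{asmp} \label{asmp:game}
Each $J_{i}$ is continuously differentiable, convex and radially unbounded in $x_{i}$. There are $\mu,L>0$ such that, for all $x,x'\in\reals^{n}$,
\begin{align*}
	(F(x)-F(x'))^{T}(x-x') &\geq \mu\norm{x-x'}^{2},\\
	\norm{F(x)-F(x')} &\leq L\norm{x-x'}.
\end{align*}
\end{asmp}

In particular $\mu\leq L$. It is standard that such a game has a unique NE $x^{*}$, and that $F(x^{*})=\mathbf{0}$ \cite[Prop.~1.4.2, Thm.~2.3.3]{FP}.

Agent $i$ holds an estimate $\mathbf{x}^{i}\in\reals^{n}$ of $x$. Its entry $\mathbf{x}^{i}_{mq}$ estimates $x_{mq}$, and its own block is its action, $\mathbf{x}^{i}_{i}=x_{i}$. At iteration $k$, it receives a message $\mathbf{y}^{ij}[k]\in\reals^{n}$ from each in-neighbour $j$ in a directed \emph{communication graph} $\mathcal{G}_{c}$. The agents are partitioned into a \emph{truthful} set $\mathcal{T}$ and an \emph{adversarial} set $\mathcal{A}$. If $j\in\mathcal{T}$, then $\mathbf{y}^{ij}[k]=\mathbf{x}^{j}[k]$. If $j\in\mathcal{A}$, then $\mathbf{y}^{ij}[k]$ is arbitrary and may differ between recipients. The objective is that $\mathbf{x}^{i}[k]\to x^{*}$ for all $i\in\mathcal{N}$.

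\section{Observation and Information Robust Graphs} \label{sec:graphs}

In this section, we recall the graph notions used in \cite{GP} and derive the only consequence of them that we need.

Besides receiving messages, agent $i$ measures $x_{m}$ exactly when $m\in\mathcal{N}^{in}_{i}(\mathcal{G}_{o})$, where $\mathcal{G}_{o}$ is the \emph{observation graph}. We then say that $i$ \emph{observes} $m$. Every agent observes itself.

\begin{defn}
The set $\mathcal{A}$ is \emph{$D$-local} if no truthful agent has more than $D$ adversarial in-neighbours in $\mathcal{G}_{c}$. \hfill \QEDopen
\end{defn}

\begin{defn} \label{defn:robust}
Node $m$ is \emph{$r$-information robust} if, whenever $\mathcal{N}^{out}_{m}(\mathcal{G}_{o})\subseteq S\subsetneq\mathcal{N}$, some $j\notin S$ satisfies $|\mathcal{N}^{in}_{j}(\mathcal{G}_{c})\cap S|\geq r$. \hfill \QEDopen
\end{defn}

For example, place the agents on a ring, and let each one hear and observe its three predecessors. Then every node $m$ is $3$-information robust: take for $j$ the first agent after $m$ that is not in $S$. The next lemma shows that, in general, information flows outward from $m$ in a definite order, as it does on the ring.

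\begin{lemma} \label{lemma:order}
Let $\mathcal{A}$ be $D$-local and let $m$ be $(2D+1)$-information robust. Then the agents can be ordered so that
\begin{itemize}
\item[(a)] every truthful agent precedes every adversarial agent;
\item[(b)] every truthful agent that does not observe $m$ is preceded by at least $D+1$ of its truthful in-neighbours in $\mathcal{G}_{c}$. \hfill \QEDopen
\end{itemize}
\end{lemma}
\begin{proof}
List the observers of $m$ first. As long as the set $S$ of listed agents is not $\mathcal{N}$, append an agent $j$ given by Definition~\ref{defn:robust}. Each appended agent is preceded by $2D+1$ of its in-neighbours, and if it is truthful then so are at least $D+1$ of these. Now move the adversarial agents to the end, keeping the order of the truthful ones.
\end{proof}

For each $m$ we fix such an order, and denote the position of agent $i$ in it by $\ell_{m}(i)\in\set{1,\dots,N}$. The order does not depend on the iteration or on the messages.

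\section{The Algorithm} \label{sec:algo}

We now recall the algorithm of \cite{GP} and the assumptions on the adversaries.

\begin{asmp} \label{asmp:local}
The set $\mathcal{A}$ is $D$-local. \hfill \QEDopen
\end{asmp}

\noindent\rule[0.5ex]{\linewidth}{1pt}
\textbf{Algorithm 1} (Gadjov and Pavel \cite{GP})

\noindent\rule[0.5ex]{\linewidth}{1pt}
At iteration $k$, each $i\in\mathcal{T}$ does the following.

\smallskip\noindent\textbf{1.} Send $\mathbf{x}^{i}[k]$ to the out-neighbours in $\mathcal{G}_{c}$, and collect the messages $\mathbf{y}^{ij}[k]$ of the in-neighbours.

\smallskip\noindent\textbf{2.} Form $\mathbf{v}^{i}[k]\in\reals^{n}$ entry by entry. If $i$ observes $m$, set $\mathbf{v}^{i}_{mq}[k]=x_{mq}[k]$. Otherwise, among the received values $\mathbf{y}^{ij}_{mq}[k]$ strictly above $\mathbf{x}^{i}_{mq}[k]$ discard the $D$ largest, and among those strictly below it discard the $D$ smallest. (If a side has fewer than $D$ values, all of them are discarded. Ties are broken arbitrarily.) Let $\mathbf{v}^{i}_{mq}[k]$ be a convex combination of $\mathbf{x}^{i}_{mq}[k]$ and the retained values, with every coefficient at least $\eta$.

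\smallskip\noindent\textbf{3.} Set $\mathbf{x}^{i}_{m}[k+1]=\mathbf{v}^{i}_{m}[k]$ for $m\neq i$, and
\begin{align*}
	\mathbf{x}^{i}_{i}[k+1]=\mathbf{v}^{i}_{i}[k]-\alpha F_{i}(\mathbf{v}^{i}[k]).
\end{align*}
\noindent\rule[0.5ex]{\linewidth}{1pt}

Here $\alpha$ is the step size and $\eta\in(0,1]$ is a constant. The coefficients in Step 2 may otherwise vary freely with $i,m,q$ and $k$. The adversaries are also players, so their private estimates must follow some rule, although their messages need not.

\begin{asmp} \label{asmp:adv}
Each $i\in\mathcal{A}$ performs Step 3. If $i$ observes $m$, then $\mathbf{v}^{i}_{mq}[k]=x_{mq}[k]$. Otherwise, $\mathbf{v}^{i}_{mq}[k]$ is a convex combination of the values $\mathbf{x}^{j}_{mq}[k]$, $j\in\mathcal{T}\cup\set{i}$, in which the coefficients of the truthful agents sum to at least $\eta$. \hfill \QEDopen
\end{asmp}

\begin{remark}
Both assumptions are slightly weaker than their counterparts in \cite{GP}. There, Assumption~\ref{asmp:local} also asks that truthful agents have at least $2D+1$ in-neighbours. Assumption~\ref{asmp:adv} is the case in which the truthful coefficients sum to one, with observed entries treated as above, see \cite[eq.~(5)]{GP}.
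\end{remark}

\section{Convergence Analysis} \label{sec:conv}

We first show that Step 2 shrinks the estimation error, and then account for the gradient step. The last assumption of \cite{GP} makes Lemma~\ref{lemma:order} available for every $m$.

\begin{asmp} \label{asmp:robust}
Every node is $(2D+1)$-information robust. \hfill \QEDopen
\end{asmp}

Let $\theta\defeq\eta/2$, and define the weights
\begin{align} \label{eqn:weights}
	c^{i}_{m}\defeq 1-\theta^{\ell_{m}(i)}\in\left[\tfrac{1}{2},\,1-\theta^{N}\right].
\end{align}
We measure the estimation error by the vector $z[k]\in\reals^{n}$ with entries
\begin{align} \label{eqn:z}
	z_{mq}[k]\defeq\max_{i\in\mathcal{N}}\frac{|\mathbf{x}^{i}_{mq}[k]-x_{mq}[k]|}{c^{i}_{m}}.
\end{align}
Before filtering, the error of agent $i$ about $x_{mq}$ is thus at most $c^{i}_{m}z_{mq}$. Filtering squares the weight.

\begin{lemma} \label{lemma:square}
Under Assumptions \ref{asmp:local}--\ref{asmp:robust}, for all $i,m\in\mathcal{N}$ and all $q$ and $k$,
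\begin{align*}
	|\mathbf{v}^{i}_{mq}[k]-x_{mq}[k]|\leq (c^{i}_{m})^{2}\,z_{mq}[k].
\end{align*}
\end{lemma}
\begin{proof}
If $i$ observes $m$ the left side is zero, so suppose it does not. Fix $m,q,k$ and drop them from the notation. Subtracting $x$ from all estimates and messages, we may take $x=0$. By symmetry, it suffices to bound $\mathbf{v}^{i}$ from above.

Let $\ell=\ell_{m}(i)$ and $a=(1-\theta^{\ell-1})z\leq z$. By \eqref{eqn:z}, every agent's estimate is at most $z$, and the estimate of every agent preceding $i$ is at most $a$. We claim that $\mathbf{v}^{i}$ is a convex combination of values at most $z$, in which the values at most $a$ have total coefficient at least $\eta$.

For $i\in\mathcal{A}$, this follows from Assumption~\ref{asmp:adv} and Lemma~\ref{lemma:order}(a). Let $i\in\mathcal{T}$. Messages above $z$ come from adversaries, so there are at most $D$ of them. They exceed $\mathbf{x}^{i}$ and all other messages, so they are all discarded. It remains to find one value at most $a$ in the combination. If $\mathbf{x}^{i}\leq a$, take $\mathbf{x}^{i}$. If $\mathbf{x}^{i}>a$, then by Lemma~\ref{lemma:order}(b) at least $D+1$ messages are at most $a$, and one of them is retained because at most $D$ messages below $\mathbf{x}^{i}$ are discarded.

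This proves the claim. Since $\eta=2\theta$, it gives
\begin{align*}
	\mathbf{v}^{i}\leq\eta a+(1-\eta)z=(1-2\theta^{\ell})z\leq(1-\theta^{\ell})^{2}z,
\end{align*}
as required.
\end{proof}

\begin{thm} \label{thm:main}
Let Assumptions \ref{asmp:game}--\ref{asmp:robust} hold, and let
\begin{align} \label{eqn:step}
	0<\alpha\leq\frac{\mu\,\theta^{N}}{4NL^{2}}.
\end{align}
Define $V_{k}\defeq\frac{3L}{\mu}\norm{x[k]-x^{*}}+\norm{z[k]}$. Then, for any initial condition and any adversarial messages, the iterates of Algorithm 1 satisfy
\begin{align*}
	\norm{\mathbf{x}^{i}[k]-x^{*}}\leq V_{k}\leq\left(1-\frac{\alpha\mu}{4}\right)^{k}V_{0}
\end{align*}
for all $i\in\mathcal{N}$ and $k\geq 0$. \hfill \QEDopen
\end{thm}
\begin{proof}
We omit the index $k$ and mark iteration $k+1$ by a superscript $+$. Let $r=\norm{x-x^{*}}$ and $s=\norm{z}$. By \eqref{eqn:z}, $\norm{\mathbf{x}^{i}-x^{*}}\leq r+s\leq V$, so it suffices to show that $V^{+}\leq(1-\alpha\mu/4)V$.

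Every agent observes itself, so Step 3 gives $x^{+}=x-\alpha g$, where $g\defeq\col(F_{i}(\mathbf{v}^{i}))_{i\in\mathcal{N}}$. Lemma~\ref{lemma:square} gives $\norm{\mathbf{v}^{i}-x}\leq s$. As each $F_{i}$ is $L$-Lipschitz and $F(x^{*})=\mathbf{0}$,
\begin{align} \label{eqn:g}
	\norm{g-F(x)}\leq\sqrt{N}Ls,\qquad \norm{g}\leq Lr+\sqrt{N}Ls.
\end{align}

First consider the actions. By \eqref{eqn:step}, $\alpha L^{2}\leq\mu/6$, and so also $\alpha\mu\leq 1/6$. Assumption~\ref{asmp:game} then gives
\begin{align*}
	\norm{x-\alpha F(x)-x^{*}}&\leq\sqrt{1-2\alpha\mu+\alpha^{2}L^{2}}\;r\\
	&\leq\left(1-\tfrac{11}{12}\alpha\mu\right)r,
\end{align*}
and by \eqref{eqn:g},
\begin{align} \label{eqn:r}
	r^{+}\leq\left(1-\tfrac{11}{12}\alpha\mu\right)r+\alpha\sqrt{N}Ls.
\end{align}

Next consider the estimates. The new error $(\mathbf{x}^{i}_{mq}-x_{mq})^{+}$ is zero if $i=m$, and is $\mathbf{v}^{i}_{mq}-x_{mq}+\alpha g_{mq}$ otherwise. Dividing by $c^{i}_{m}$ and using Lemma~\ref{lemma:square} and \eqref{eqn:weights}, we get $z^{+}_{mq}\leq(1-\theta^{N})z_{mq}+2\alpha|g_{mq}|$. Taking norms and using \eqref{eqn:g},
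\begin{align} \label{eqn:s}
	s^{+}\leq(1-\theta^{N})s+2\alpha Lr+2\alpha\sqrt{N}Ls.
\end{align}

Add $3L/\mu$ times \eqref{eqn:r} to \eqref{eqn:s}. Since $L\leq L^{2}/\mu$,
\begin{align*}
	V^{+}\leq\Big(1-\frac{\alpha\mu}{4}\Big)\frac{3L}{\mu}r+\Big(1-\theta^{N}+5\sqrt{N}\frac{\alpha L^{2}}{\mu}\Big)s.
\end{align*}
By \eqref{eqn:step}, the coefficient of $s$ is at most $1-(4N-5\sqrt{N})\alpha L^{2}/\mu$. This is at most $1-\alpha\mu/4$, because $L\geq\mu$ and $4N-5\sqrt{N}\geq 8-5\sqrt{2}>1/4$ for $N\geq 2$.
\end{proof}

The step size in \cite{GP} is specified through a matrix inequality. To recover that theorem, we only have to check that this inequality implies \eqref{eqn:step}.

\begin{cor}[Theorem 1 of \cite{GP}] \label{cor:GP}
Let Assumptions \ref{asmp:game}--\ref{asmp:robust} hold. Put $C=1-(\eta/2)^{N-1}$, $\overline{p}=4N/(1-C^{2/(N-1)})$, and
\begin{align*}
	M=\begin{bmatrix}
		2\alpha\mu-\overline{p}\alpha^{2}L^{2} & -\alpha\overline{p}L(1+\alpha L)\\
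		-\alpha\overline{p}L(1+\alpha L) & 1-2\alpha(\overline{p}-1)L-\overline{p}\alpha^{2}L^{2}
	\end{bmatrix}.
\end{align*}
If $M\succ 0$, then $\col(\mathbf{x}^{i}[k])_{i\in\mathcal{N}}\to\mathbf{1}\otimes x^{*}$ from any initial condition. \hfill \QEDopen
\end{cor}
\begin{proof}
Since $C^{2/(N-1)}\geq C^{2}\geq 1-2\theta^{N-1}$, we have $\overline{p}\geq 2N/\theta^{N-1}>1$. The condition $M_{11}>0$ forces $\alpha>0$. Hence $0<M_{11}\leq 2\alpha\mu$ and $0<M_{22}\leq 1$, so
\begin{align*}
	(\alpha\overline{p}L)^{2}\leq M_{12}^{2}<M_{11}M_{22}\leq 2\alpha\mu.
\end{align*}
Using $N\geq 2$, we obtain
\begin{align} \label{eqn:compare}
	\alpha<\frac{2\mu}{\overline{p}^{2}L^{2}}\leq\frac{\mu\,\theta^{2N-2}}{2N^{2}L^{2}}\leq\frac{\mu\,\theta^{N}}{4NL^{2}},
\end{align}
and Theorem~\ref{thm:main} applies. If the vectors $\mathbf{v}^{i}[0]$ or the first messages are also initialized arbitrarily, apply it from $k=1$.
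\end{proof}

\begin{remark}
By \eqref{eqn:compare}, the bound \eqref{eqn:step} exceeds every step size admitted in \cite{GP} by a factor of at least $\frac{N}{2}(2/\eta)^{N-2}$. It is still conservative. The proof never uses that the positions $\ell_{m}(i)$ are distinct. If for each $m$ the agents can be placed in levels $1,\dots,h$ so that (a) and (b) of Lemma~\ref{lemma:order} hold, with ``precedes'' meaning a strictly lower level, then $\theta^{N}$ may be replaced by $\theta^{h}$ in \eqref{eqn:weights} and \eqref{eqn:step}.
\end{remark}

\begin{remark}
An adversary may prefer to protect itself by running Step 2, as suggested in \cite[Remark~4]{GP}. If it has at most $D$ adversarial and at least $D+1$ truthful in-neighbours, the argument for truthful agents in Lemma~\ref{lemma:square} applies to it, with Lemma~\ref{lemma:order}(a) in place of (b). Theorem~\ref{thm:main} therefore holds in this case as well.
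\end{remark}

\section{Conclusion} \label{sec:conclusion}

We gave an elementary proof that the resilient NE seeking algorithm of Gadjov and Pavel converges. Information robustness orders the agents, the order defines a weighted maximum norm, and the filter shrinks the estimation error in this norm at every iteration. A weighted sum of this error and the distance to the NE then decreases geometrically, whatever the adversaries send. The bound on $\norm{g}$ in \eqref{eqn:g} uses $F(x^{*})=\mathbf{0}$, so constrained action sets would need a further argument.

\end{document}
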